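\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\PF}{\mathsf{PF}}
\newcommand{\dare}{\mathsf{dare}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Bhat}{\widehat{B}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\gbar}{\overline{\gamma}}
\newcommand{\tbar}{\overline{\tau}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

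\title{A Least-Squares Proof of Pareto-Front Approximation\\ for Multi-Objective LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jadbabaie, Shah, and Sinclair that an $\epsilon$-net of scalarization weights approximates the Pareto front of the multi-objective linear quadratic regulator (LQR) to within $O(\epsilon)$ in every objective. As in their work, the system is stabilizable and all cost matrices are at least the identity. An optimal trajectory solves a least-squares problem whose constraints do not involve the weights, so the required sensitivity bound comes from subtracting two orthogonality relations. This needs no Riccati perturbation theory and works for every $\epsilon>0$. It also lowers the power of their problem constant $\Gamma$ from $29$ to $3$. One further lemma recovers their certainty-equivalence theorem, for model errors up to a constant over the largest norm of the scalarized Riccati solutions.
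\end{abstract}

\section{Introduction}
\label{sec:intro}

A feedback controller is usually judged on several criteria, such as regulation error and actuator effort, and these criteria conflict. A designer who has not yet decided how to rank them needs a finite list of controllers that represents all of the efficient tradeoffs, that is, the Pareto front.

The usual way to produce such a list is to minimize a weighted sum of the criteria for each weight vector in a grid. It is easy to see that the optimal \emph{weighted} cost changes little between neighboring weights. The individual criteria are harder to control, since a large gain in one can offset a large loss in another. To justify the grid, one has to rule this out.

\subsection{Our Contributions}

\citet{jss} ruled it out for the linear quadratic regulator (LQR) with stabilizable dynamics and cost matrices bounded below by the identity. Their proof perturbs the Riccati equation by a contraction argument and finds a stability margin valid for all weights. It then passes from Riccati solutions to gains, and from gains to losses. We work under the same assumptions and replace these steps by one comparison of optimal trajectories.

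\smallskip\noindent\textbf{A short proof of the approximation guarantee} (Theorem~\ref{thm:main}). The trajectories from a fixed initial state form an affine subspace of $\ell^2$, and the optimal one is the point nearest the origin in a norm determined by the weights. A two-line estimate (Lemma~\ref{lem:ls}) bounds how far this point moves when the norm changes. This proves the main theorem of \citet{jss}, with a smaller error bound and no restriction on the mesh $\epsilon$. The only result from control theory that we quote is the existence of the stabilizing Riccati solution. In particular, we also prove that scalarization reaches the whole front.

\smallskip\noindent\textbf{Unknown dynamics by the same estimate} (Theorem~\ref{thm:ce}). We show that an optimal controller for a sufficiently accurate model, run on the true system, is exactly optimal for a slightly different norm on trajectories. Lemma~\ref{lem:ls} therefore handles model error too. It gives the certainty-equivalence theorem of \citet{jss} for errors up to $1/(12\Pmax)$, where $\Pmax$ is the largest norm of a scalarized Riccati solution.

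\subsection{Related Work}

The problem, the algorithms, and the $O(\epsilon)$ guarantees are due to \citet{jss}. We contribute the proofs and the improved constants. The tools are classical, and we record their sources here.

\smallskip\noindent\textbf{Convexity in multi-objective control.} The description of the Pareto front by weighted sums goes back to work such as \citet{makila} and \citet{kr}. It is also well known that quadratic control objectives, though not convex in the gain, are convex in the closed-loop response. This is the viewpoint of \citet{bb} and of system level synthesis \citep{sls}, and we adopt it.

\smallskip\noindent\textbf{Sensitivity of strongly convex problems.} Lemma~\ref{lem:ls} is a form of the standard stability estimate for definite quadratic programs \citep{daniel}. For smooth, strongly convex objectives on a Euclidean space, \citet{roy} show that the minimizer is Lipschitz in the scalarization weights. \citet{surf} bound the speed at which the weight traverses a bi-objective front, assuming regularity and strong convexity after a change of variables, and they list system level synthesis among the sources of such convexity. Our Theorem~\ref{thm:lip} applies the same principle to infinite-horizon trajectories.

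\smallskip\noindent\textbf{Perturbation of LQR.} The analysis in \citet{jss} extends the fixed-point method of \citet{kpc} and \citet{mania}. \citet{sf} use a differential argument to obtain bounds that depend only on the norm of the Riccati solution. \citet{newton} compare Riccati solutions through differences of squared $\mathcal{H}_2$ norms. A Riccati solution records only the cost being optimized, so further steps are needed to reach the other objectives. Our treatment of model error is closest to \citet{dean}, who relate the closed-loop responses of two nearby systems by an operator close to the identity. Like them and \citet{newton}, we use the comparison in both directions.

\section{Preliminaries and Notation}
\label{sec:prelim}

Let $\Delta([m])$ be the probability simplex on $[m]=\{1,\dots,m\}$, and let $e_1,\dots,e_n$ be the standard basis of $\RR^n$. The symbol $\norm{\cdot}$ means the Euclidean norm of a vector, the $\ell^2$ norm of a sequence, or the induced norm of an operator. The spectral radius is $\rho(\cdot)$.

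\subsection{Multi-Objective LQR}

Consider the system $x_{t+1}=Ax_t+Bu_t+\xi_t$ with $x_t\in\RR^n$ and $u_t\in\RR^d$. The initial state $x_0\sim N(0,I)$ and the disturbances $\xi_t\sim N(0,\sigma^2I)$ are independent, and $\sigma>0$. The stabilizing gains form the set $\cS=\{K\in\RR^{d\times n}:\rho(A+BK)<1\}$. Given cost matrices $(Q_i,R_i)_{i\in[m]}$, the feedback $u_t=Kx_t$ incurs the losses
\[
\loss_i(K)=\lim_{T\to\infty}\frac1T\,\mathbb{E}\sum_{t=0}^{T}\bigl(x_t^\top Q_ix_t+u_t^\top R_iu_t\bigr),
\qquad
\vec\loss(K)=(\loss_i(K))_{i\in[m]}.
\]
The standing assumption of \citet{jss} is in force throughout.

\begin{assumption}
\label{ass}
The set $\cS$ is nonempty, and $Q_i\succeq I$ and $R_i\succeq I$ for all $i\in[m]$.
\end{assumption}

\noindent\textbf{Trajectories.} Let $\cH$ be the Hilbert space of square-summable sequences $z=(x_t,u_t)_{t\ge0}$ in $\RR^n\times\RR^d$. The matrix $M_i=\diag(Q_i,R_i)$ acts on $\cH$ term by term. The noiseless trajectories from a state $x$ form the affine subspace
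\[
\cV(x)=\{z\in\cH: x_0=x,\ x_{t+1}=Ax_t+Bu_t\text{ for all }t\ge0\}.
\]
A gain $K$ with closed-loop matrix $L=A+BK$ generates the trajectory $z_K(x)=(L^tx,KL^tx)_{t\ge0}$. It is stabilizing exactly when $z_K(x)\in\cH$ for all $x$. In that case the covariance of the noisy state tends to $\sigma^2\sum_{t\ge0}L^t(L^t)^\top$. Taking the trace against $Q_i+K^\top R_iK$ gives
\begin{equation}
\label{eq:loss}
\loss_i(K)=\sigma^2\sum_{j=1}^n\ip{z_K(e_j)}{M_iz_K(e_j)}.
\end{equation}

\noindent\textbf{A single objective.} We quote one textbook fact \citep{am,lr}. If $(A,B)$ is stabilizable and $Q,R\succ0$, then the Riccati equation
\[
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA
\]
has a unique positive semidefinite solution $P=\dare(A,B,Q,R)$, and the \emph{optimal gain} $K=-(R+B^\top PB)^{-1}B^\top PA$ is stabilizing. Completing the square in $u$ shows that, for all $x$ and $u$,
\begin{equation}
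\label{eq:square}
x^\top Qx+u^\top Ru=x^\top Px-(Ax+Bu)^\top P(Ax+Bu)+(u-Kx)^\top(R+B^\top PB)(u-Kx).
\end{equation}
This identity has the following familiar consequence.

\begin{lemma}
\label{lem:lqr}
With $P$ and $K$ as above and $M=\diag(Q,R)$, the trajectory $z_K(x)$ is the unique minimizer of $\ip{z}{Mz}$ over $\cV(x)$, and the minimum is $x^\top Px$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:square} along $z\in\cV(x)$. Since $x_t\to0$, the first two terms on the right telescope to $x^\top Px$. The remaining terms are nonnegative, and they all vanish exactly when $u_t=Kx_t$ for every $t$.
\end{proof}

\subsection{Pareto Optimality and Linear Scalarization}

\begin{definition}[Pareto front]
The set $\PF(\cS)$ consists of the gains $K\in\cS$ such that every $K'\in\cS$ with $\vec\loss(K')\le\vec\loss(K)$ coordinatewise has $\vec\loss(K')=\vec\loss(K)$.
\end{definition}

For $w\in\Delta([m])$, put $M_w=\diag(Q_w,R_w)=\sum_iw_iM_i$, so that $M_w\succeq I$. Let $P_w$ and $K_w$ be the Riccati solution and the optimal gain for $(A,B,Q_w,R_w)$. By \eqref{eq:loss} and Lemma~\ref{lem:lqr},
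\begin{equation}
\label{eq:opt}
K_w\text{ is the unique minimizer of }w^\top\vec\loss(K)\text{ over }K\in\cS.
\end{equation}
These gains make up the whole front.

\begin{theorem}[Classical; see \citealp{makila,kr}]
\label{thm:scal}
Under Assumption~\ref{ass}, $\PF(\cS)=\{K_w:w\in\Delta([m])\}$.
\end{theorem}

Section~\ref{sec:scal} derives this from our sensitivity bound in a few lines.

\section{Main Results}
\label{sec:results}

\noindent\textbf{Algorithm.} Choose a finite set $N_\epsilon\subseteq\Delta([m])$ that comes within $\ell_1$ distance $\epsilon$ of every point of the simplex. The algorithm analyzed by \citet{jss} solves one LQR problem for each of its points and outputs
\[
\PF_\epsilon(\cS)=\{K_v:v\in N_\epsilon\}.
\]

\noindent\textbf{Uniform constants.} Our bounds use two quantities,
\[
\Lambda=\max_{i\in[m]}\max\{\norm{Q_i},\norm{R_i}\},
\qquad
\Pmax=\sup_{w\in\Delta([m])}\norm{P_w}.
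\]
Since $I\preceq M_w\preceq\Lambda I$, Lemma~\ref{lem:lqr} gives $I\preceq P_w\preceq\Lambda\,\dare(A,B,I,I)$, and so $1\le\Pmax<\infty$. Both quantities are at most the constant of \citet{jss},
\[
\Gamma=\max\Bigl\{\Lambda,\ 1+\Pmax,\ 1+\sup_w\norm{K_w},\ 1+\norm{A},\ 1+\norm{B},\ 1+m\max_i\norm{R_i^{-1}}\Bigr\}.
\]

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold and let $\epsilon>0$. For each $K\in\PF(\cS)$, some $K_\epsilon\in\PF_\epsilon(\cS)$ satisfies
\[
\norm{\vec\loss(K)-\vec\loss(K_\epsilon)}_\infty\le2\sigma^2n\Lambda^2\Pmax\,\epsilon\le2\sigma^2n\Gamma^3\epsilon.
\]
\end{theorem}

For comparison, Theorem~2 of \citet{jss} has the hypothesis and the error bound
\begin{equation}
\label{eq:old}
\epsilon\le c\,\frac{(1-\gbar^2)^4}{\tbar^4}\,\Gamma^{-17}
\qquad\text{and}\qquad
C\sigma^2n\Gamma^{29}\frac{\tbar^8}{(1-\gbar^2)^4}\,\epsilon.
\end{equation}
Here $c$ and $C$ are unspecified absolute constants, and $\gbar\in(0,1)$ and $\tbar$ satisfy $\norm{(A+BK_w)^k}\le\tbar\,\gbar^k$ for all $w$ and all $k\ge0$. Since $\tbar\ge1$ and $\Gamma\ge2$, Theorem~\ref{thm:main} implies their statement with $C=2$ and any $c$.

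\smallskip\noindent\textbf{Certainty-equivalent approximation.} Now suppose that only a model $(\Ahat,\Bhat)$ of the dynamics is available. Let $\Khat_v$ be the optimal gain for $(\Ahat,\Bhat,Q_v,R_v)$. By \eqref{eq:opt} applied to the model, it is the unique minimizer of the model's weighted loss. The algorithm outputs $\widehat{\PF}_\epsilon(\cS)=\{\Khat_v:v\in N_\epsilon\}$, and $\vec\loss$ continues to denote the losses on the true system.

\begin{theorem}
\label{thm:ce}
Let Assumption~\ref{ass} hold, and let
\[
\max\{\norm{\Ahat-A},\norm{\Bhat-B}\}\le\epsilon\le\frac{1}{12\Pmax}.
\]
Then $(\Ahat,\Bhat)$ is stabilizable, and every $\Khat_v$ stabilizes $(A,B)$. For each $K\in\PF(\cS)$, some $\Khat_\epsilon\in\widehat{\PF}_\epsilon(\cS)$ satisfies
\[
\norm{\vec\loss(K)-\vec\loss(\Khat_\epsilon)}_\infty
\le\sigma^2n\bigl(2\Lambda^2\Pmax+180\Lambda\Pmax^2\bigr)\epsilon
\le182\,\sigma^2n\Gamma^3\epsilon.
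\]
\end{theorem}

Theorem~3 of \citet{jss} is also stated with \eqref{eq:old}. For $c=1$ that hypothesis gives $\epsilon\le\Gamma^{-17}\le2^{-16}/\Pmax$, so Theorem~\ref{thm:ce} implies their statement with $c=1$ and $C=182$.

\begin{proof}[Proof Sketch]
Each theorem compares the minimizers of two nearby quadratic forms on the same space $\cV(x)$. A change of weights replaces $M_w$ by $M_v$ (Section~\ref{sec:weights}). A change of model composes the form with an operator close to the identity (Section~\ref{sec:model}). In both cases the minimizing trajectory moves by $O(\epsilon)$, and by \eqref{eq:loss} so does every loss. Section~\ref{sec:proofs} completes the proofs.
\end{proof}

\section{Perturbation Theory for Optimal Trajectories}
\label{sec:perturb}

The substance of Theorem~\ref{thm:main} is a Lipschitz bound that holds on the entire simplex.

\begin{theorem}
\label{thm:lip}
Under Assumption~\ref{ass}, for all $w,v\in\Delta([m])$,
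\[
\norm{\vec\loss(K_w)-\vec\loss(K_v)}_\infty\le2\sigma^2n\Lambda^2\Pmax\norm{w-v}_1.
\]
\end{theorem}

\subsection{Proof of Weight Sensitivity}
\label{sec:weights}

\begin{lemma}[cf.\ \citealp{daniel}]
\label{lem:ls}
Let $\cV$ be an affine subspace of a real Hilbert space, and let $G$ and $G'$ be bounded self-adjoint operators with $G'\succeq I$. If $z$ minimizes $\ip{\cdot}{G\,\cdot}$ over $\cV$ and $z'$ minimizes $\ip{\cdot}{G'\cdot}$ over $\cV$, then
\[
\norm{z'-z}\le\norm{G-G'}\,\norm{z}.
\]
\end{lemma}

\begin{proof}
Let $h=z'-z$. The line through $z$ and $z'$ lies in $\cV$, so minimality gives $\ip{h}{Gz}=0$ and $\ip{h}{G'z'}=0$. Hence
\[
\norm{h}^2\le\ip{h}{G'h}=-\ip{h}{G'z}=\ip{h}{(G-G')z}\le\norm{h}\,\norm{G-G'}\,\norm{z}.\qedhere
\]
\end{proof}

To pass from trajectories to losses, write $\ip{z}{M_iz}-\ip{z'}{M_iz'}=\ip{z-z'}{M_i(z+z')}$ in \eqref{eq:loss}. For all $K,K'\in\cS$, this gives
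\begin{equation}
\label{eq:diff}
\norm{\vec\loss(K)-\vec\loss(K')}_\infty
\le\sigma^2\Lambda\sum_{j=1}^n\norm{z_K(e_j)-z_{K'}(e_j)}\,\norm{z_K(e_j)+z_{K'}(e_j)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Fix $j$, and let $z=z_{K_w}(e_j)$ and $z'=z_{K_v}(e_j)$. By Lemma~\ref{lem:lqr}, these minimize the forms of $M_w$ and $M_v$ over $\cV(e_j)$, and both minima are at most $\Pmax$. Since $M_w,M_v\succeq I$, we get $\norm{z},\norm{z'}\le\sqrt{\Pmax}$. Also $\norm{M_w-M_v}\le\Lambda\norm{w-v}_1$. Lemma~\ref{lem:ls} and the triangle inequality now give
\[
\norm{z-z'}\le\Lambda\sqrt{\Pmax}\,\norm{w-v}_1,
\qquad
\norm{z+z'}\le2\sqrt{\Pmax}.
\]
Substituting into \eqref{eq:diff} proves the theorem.
\end{proof}

\subsection{From Sensitivity to Scalarization}
\label{sec:scal}

Once the losses are known to be continuous in the weights, the usual minimax argument identifies the front.

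\begin{proof}[Proof of Theorem~\ref{thm:scal}]
Each $K_w$ lies in $\PF(\cS)$ by the uniqueness in \eqref{eq:opt}. Conversely, fix $K\in\PF(\cS)$, and set $g(w)=\vec\loss(K_w)-\vec\loss(K)$ and $\varphi(w)=w^\top g(w)$. Both are continuous by Theorem~\ref{thm:lip}. By \eqref{eq:opt}, we have $\varphi(w)\le0$ and $\varphi(w)\le w^\top g(v)$ for all $w$ and $v$.

Let $w$ maximize $\varphi$ over the simplex. For $i\in[m]$ and $s\in(0,1)$, let $v$ lie a fraction $s$ of the way from $w$ to the $i$th vertex. Then
\[
\varphi(w)\ge\varphi(v)=(1-s)\,w^\top g(v)+s\,g_i(v)\ge(1-s)\,\varphi(w)+s\,g_i(v),
\]
so $g_i(v)\le\varphi(w)\le0$. Letting $s\to0$ gives $g_i(w)\le0$ for every $i$. Since $K\in\PF(\cS)$, it follows that $g(w)=0$, and then $K=K_w$ by \eqref{eq:opt}.
\end{proof}

\subsection{Model Error as a Change of Cost}
\label{sec:model}

This subsection is needed only for Theorem~\ref{thm:ce}. Fix $M=\diag(Q,R)\succeq I$. The inner product $\ip{\cdot}{M\,\cdot}$ gives $\cH$ an equivalent norm, with $\norm{z}_M\ge\norm{z}$. We write $\norm{\cdot}_M$ for the induced operator norm as well.

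\begin{lemma}
\label{lem:model}
Let $(A,B)$ be any stabilizable pair, with Riccati solution $P$ and optimal gain $K$ for $(Q,R)$. Let $(A',B')$ satisfy $\norm{A-A'},\norm{B-B'}\le\epsilon$, and write $\cV'(x)$ and $z'_K(x)$ for its trajectory space and closed-loop trajectory. Suppose that $\delta=3\norm{P}\epsilon<1$.

Then $K$ stabilizes $(A',B')$. Moreover, there is a linear operator $\cT$ on $\cH$ with $\norm{\cT-I}_M\le\delta$ such that, for every $x$, the trajectory $z'_K(x)$ minimizes $\norm{\cT z}_M^2$ over $\cV'(x)$, and
\begin{equation}
\label{eq:size}
\norm{z'_K(x)}_M\le\frac{\sqrt{x^\top Px}}{1-\delta}.
\end{equation}
\end{lemma}

\begin{proof}
We treat the mismatch between the systems as a disturbance and let $K$ absorb it. For $z=(x_t,u_t)_{t\ge0}\in\cH$, define
\[
r_t=(A-A')x_t+(B-B')u_t,\qquad y_0=0,\qquad y_{t+1}=(A+BK)y_t+r_t,
\]
and set $\cT z=z+(y_t,Ky_t)_{t\ge0}$. Then $\norm{r}\le\sqrt2\,\epsilon\norm{z}_M$, and $y$ is square-summable because $A+BK$ is stable. Summing \eqref{eq:square} at the points $(y_t,Ky_t)$ and using $y_0=0$,
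\begin{align*}
\norm{\cT z-z}_M^2
&=\sum_{t\ge0}\bigl(y_t^\top Py_t-(y_{t+1}-r_t)^\top P(y_{t+1}-r_t)\bigr)\\
&=\sum_{t\ge0}\bigl(2y_{t+1}^\top Pr_t-r_t^\top Pr_t\bigr)
\le2\norm{P}\,\norm{y}\,\norm{r}.
\end{align*}
Since $\norm{y}\le\norm{\cT z-z}_M$, we obtain $\norm{\cT-I}_M\le2\sqrt2\,\norm{P}\epsilon\le\delta$. Thus $\cT$ is invertible, with $\norm{\cT^{-1}}_M\le1/(1-\delta)$.

By construction, the sequence $\cT z=(\tilde x_t,\tilde u_t)_{t\ge0}$ satisfies
\[
\tilde x_0=x_0,\qquad
\tilde x_{t+1}-A\tilde x_t-B\tilde u_t=x_{t+1}-A'x_t-B'u_t,\qquad
\tilde u_t-K\tilde x_t=u_t-Kx_t.
\]
The first two identities show that $\cT$ maps $\cV'(x)$ bijectively onto $\cV(x)$. By Lemma~\ref{lem:lqr}, the point $\cT^{-1}z_K(x)$ therefore minimizes $\norm{\cT z}_M^2$ over $\cV'(x)$, and its norm obeys the bound in \eqref{eq:size}. By the third identity this point satisfies $u_t=Kx_t$, so it equals $z'_K(x)$. In particular $z'_K(x)\in\cH$ for all $x$, which means that $K$ stabilizes $(A',B')$.
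\end{proof}

\section{Proofs of Main Results}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:scal}, $K=K_w$ for some $w$. Choose $v\in N_\epsilon$ with $\norm{w-v}_1\le\epsilon$, set $K_\epsilon=K_v$, and apply Theorem~\ref{thm:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Fix $v\in\Delta([m])$, and write $M=M_v$ and $p=\Pmax$. First apply Lemma~\ref{lem:model} to the true system, with the model as the primed pair. Here $3\norm{P_v}\epsilon\le1/4$, so $K_v$ stabilizes the model and $\Phat=\dare(\Ahat,\Bhat,Q_v,R_v)$ exists. The optimal cost in the model is at most the cost of $K_v$ there, so \eqref{eq:size} gives $\norm{\Phat}\le(4/3)^2p\le2p$.

Now apply Lemma~\ref{lem:model} to the model, with the true system as the primed pair. This time $\delta=3\norm{\Phat}\epsilon\le6p\epsilon\le1/2$, so $\Khat_v\in\cS$. Let $\cT$ be the resulting operator. Fix $j$, and consider the two trajectories $z=z_{\Khat_v}(e_j)$ and $z'=z_{K_v}(e_j)$ of the true system. Over $\cV(e_j)$, the first minimizes $\norm{\cT\,\cdot}_M^2$ and the second minimizes $\norm{\cdot}_M^2$. By \eqref{eq:size} and Lemma~\ref{lem:lqr},
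\[
\norm{z}_M\le2\sqrt{2p}\le3\sqrt p,\qquad\norm{z'}_M\le\sqrt p.
\]
Use Lemma~\ref{lem:ls} in the inner product $\ip{\cdot}{M\,\cdot}$, with $G=\cT^*\cT$ and $G'=I$, where the adjoint is taken in that inner product. Since $\norm{\cT^*\cT-I}_M\le2\delta+\delta^2\le15p\epsilon$, we find
\[
\norm{z-z'}\le\norm{z-z'}_M\le45p^{3/2}\epsilon,\qquad\norm{z+z'}\le4\sqrt p.
\]
Substituting into \eqref{eq:diff} yields
\[
\norm{\vec\loss(\Khat_v)-\vec\loss(K_v)}_\infty\le180\,\sigma^2n\Lambda p^2\epsilon.
\]
Given $K\in\PF(\cS)$, take $v\in N_\epsilon$ as in the proof of Theorem~\ref{thm:main} and set $\Khat_\epsilon=\Khat_v$. Adding the bound of that theorem to the last display completes the proof.
\end{proof}

\section{Conclusion}

We reproved both approximation theorems of \citet{jss} by comparing least-squares solutions on a fixed space of trajectories. The resulting constants involve only the noise level, the state dimension, and the norms of the cost matrices and Riccati solutions. Two limitations of the original results remain. The number of grid points grows exponentially with the number of objectives, and the costs must be positive definite. Our proof uses definiteness through the bound $M_w\succeq I$. For semidefinite costs such a bound can fail near the boundary of the simplex, and it would be useful to know which nonuniform grids cover the front in that case.

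\begin{thebibliography}{99}
\small

\bibitem[Anderson and Moore(2007)]{am}
Anderson BDO, Moore JB (2007) \emph{Optimal Control: Linear Quadratic Methods} (Dover).

\bibitem[Anderson et~al.(2019)]{sls}
Anderson J, Doyle JC, Low SH, Matni N (2019) System level synthesis. \emph{Annual Reviews in Control} 47:364--393.

\bibitem[Boyd and Barratt(1991)]{bb}
Boyd S, Barratt C (1991) \emph{Linear Controller Design: Limits of Performance} (Prentice Hall).

\bibitem[Daniel(1973)]{daniel}
Daniel JW (1973) Stability of the solution of definite quadratic programs. \emph{Mathematical Programming} 5:41--53.

\bibitem[Dean et~al.(2020)]{dean}
Dean S, Mania H, Matni N, Recht B, Tu S (2020) On the sample complexity of the linear quadratic regulator. \emph{Foundations of Computational Mathematics} 20:633--679.

\bibitem[Jadbabaie et~al.(2024)]{jss}
Jadbabaie A, Shah D, Sinclair SR (2024) Multi-objective LQR with linear scalarization. arXiv:2408.04488.

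\bibitem[Jiang et~al.(2026)]{surf}
Jiang L, Huang C, Chen L (2026) SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619.

\bibitem[Khargonekar and Rotea(1991)]{kr}
Khargonekar PP, Rotea MA (1991) Multiple objective optimal control of linear systems: The quadratic norm case. \emph{IEEE Transactions on Automatic Control} 36(1):14--24.

\bibitem[Konstantinov et~al.(1993)]{kpc}
Konstantinov MM, Petkov PH, Christov ND (1993) Perturbation analysis of the discrete Riccati equation. \emph{Kybernetika} 29(1):18--29.

\bibitem[Lancaster and Rodman(1995)]{lr}
Lancaster P, Rodman L (1995) \emph{Algebraic Riccati Equations} (Oxford University Press).

\bibitem[M\"akil\"a(1989)]{makila}
M\"akil\"a PM (1989) On multiple criteria stationary linear quadratic control. \emph{IEEE Transactions on Automatic Control} 34(12):1311--1313.

\bibitem[Mania et~al.(2019)]{mania}
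Mania H, Tu S, Recht B (2019) Certainty equivalence is efficient for linear quadratic control. \emph{Advances in Neural Information Processing Systems} 32. arXiv:1902.07826.

\bibitem[Newton et~al.(2026)]{newton}
Newton R, Balzano L, Seiler P (2026) A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515.

\bibitem[Roy et~al.(2023)]{roy}
Roy A, So G, Ma YA (2023) Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145.

\bibitem[Simchowitz and Foster(2020)]{sf}
Simchowitz M, Foster DJ (2020) Naive exploration is optimal for online LQR. \emph{International Conference on Machine Learning}. arXiv:2001.09576.

\end{thebibliography}

\end{document}
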